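# The order of the convexity threshold for chance constraints with log-concave vectors and Weibull-type tails

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 60E15.

*Key words and phrases.* chance constraints, eventual convexity, log-concave distributions, dependence, dimension-free bounds.

**Abstract**

Henrion and Strugarek proved that a system of $m$ joint chance constraints with $(-r)$-concave mappings is convex above a probability level that does not grow with $m$, provided the random variables are independent and have suitably decreasing densities. We determine what happens when independence is replaced by joint log-concavity. Fix $r>0$, $\kappa>0$ and a log-concave density with a smooth right tail of type $\exp(-ct^b)$, $b\ge 1$. Consider all log-concave random vectors whose marginal tail probabilities agree with those of this density up to a factor $e^{\pm\kappa}$. We show that the smallest level $p_m^*$ above which convexity holds throughout this class satisfies $1-p_m^*\asymp(\log m)^{-(1-1/b)}$. Thus a dimension-free level exists for $b=1$ and for no $b>1$, however small $\kappa$ is. The nonconvex examples have two decision variables. The matching convexity result uses the recent proof of the Kannan–Lovász–Simonovits conjecture.

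## 1 Introduction

A chance constraint in which the randomness is separated from the decision defines the feasible set

$$M(p)=\{x\in\mathbb R^n\mid \mathbb P(\xi\le g(x))\ge p\}.\tag{1}$$

Here $\xi$ is a random vector in $\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^m$ is a mapping, and $p$ is a probability level. By Prékopa's theory [15], $M(p)$ is convex for every $p$ if $\xi$ is log-concave and the $g_i$ are concave. No independence is needed for this.

Henrion and Strugarek [7] weakened the assumption on $g$ to $(-r)$-concavity, which means that $g_i>0$ and $g_i^{-r}$ is convex. In exchange they assumed independent components whose densities $f_i$ make $t^{r+1}f_i(t)$ decrease beyond some point $t_i^*$. Their Theorem 3.2 gives convexity for

$$p>\max_i \mathbb P(\xi_i\le t_i^*).\tag{2}$$

This level does not deteriorate as further constraints of the same kind are added. Their Proposition 3.4 shows that continuous log-concave densities with support unbounded to the right have the required decrease. So one may ask whether, for log-concave vectors, independence can be dropped while keeping a level like (2).

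The obstruction comes from the following distribution, which the hypotheses of [7] exclude.

**Example 1.1** *Let $\xi_i=1-E_i$ for $i=1,2$, with independent standard exponential variables $E_i$, and let $g_i(x)=1/\max\{x_i,1\}$. For $0<d<1$, the points $(1,(1-d)^{-1})$ and $((1-d)^{-1},1)$ belong to $M(e^{-d})$. Their midpoint has probability $e^{-2d/(2-d)}<e^{-d}$. Hence convexity fails at levels arbitrarily close to one.*

We shall show that a law of this shape can be hidden inside a log-concave vector with well-behaved marginals. It appears, approximately, as the law of the maximum of many dependent components. We also show how accurate this approximation can be.

More precisely, fix $r,\kappa>0$ and a log-concave density $f$ with tail index $b\ge1$ (Definition 2.2). Let $p_m^*$ be the smallest level above which (1) is convex for all $(-r)$-concave $g_i$ and all log-concave $\xi$ whose marginal tails are within a factor $e^{\pm\kappa}$ of the tail of $f$. Our main result, Corollary 4.4, is

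$$\frac{c_1}{(\log m)^{1-1/b}}\le 1-p_m^*\le \frac{c_2}{(\log m)^{1-1/b}}\qquad(m\ge2),\tag{3}$$

with positive constants depending only on $f$, $\kappa$ and $r$. For normal $f$ the order is $1/\sqrt{\log m}$. For exponential $f$ the level is dimension-free. The result applies to every log-concave law in Table 1 of [7].

Earlier work has relaxed independence by imposing concavity conditions on a copula [8, 17] or by assuming an elliptical distribution [18]. Laguel, van Ackooij, Malick and Ramalho [11] unify and extend these approaches, and they note that the resulting levels can deteriorate with the dimension. Zhang and Lisser [19] recently verified the hypotheses of [7] for generalized hyperbolic laws. These papers give sufficient levels. We know of no earlier result showing that, for log-concave vectors in (1), the level must deteriorate, or identifying the rate.

Section 3 constructs the examples behind the right-hand inequality of (3), using only classical facts. Section 4 proves the left-hand inequality. It uses the Kannan–Lovász–Simonovits (KLS) isoperimetric inequality, conjectured in [9] and proved in the recent preprints [2, 3]. Section 5 treats concrete distributions.

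## 2 Notation

Inequalities between vectors are componentwise. We write $F$ for the distribution function of $\xi$, and $F_i$, $f_i$, $\sigma_i$ for the distribution function, density and standard deviation of $\xi_i$. The letter $E$ denotes a standard exponential variable independent of all other variables.

**Definition 2.1** *For $r>0$, a function $g_i:\mathbb R^n\to(0,\infty)$ is $(-r)$-concave if $g_i^{-r}$ is convex.*

A random vector is called log-concave if its law is log-concave. Singular laws are allowed. We use the following standard facts (see [15]). Log-concavity is preserved under independent products and linear images. Integrating out some variables of a log-concave function gives a log-concave function. In particular, distribution functions of log-concave vectors are log-concave.

**Definition 2.2** *A log-concave density $f=e^{-V}$ on $\mathbb R$ has **tail index** $b\ge1$ if $V$ is of class $C^4$ on some right half-line and, for some $c>0$,*

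$$V^{(j)}(t)=c\,\frac{d^j}{dt^j}t^b+o(t^{b-j})\qquad(t\to\infty,\ j=0,\dots,4).$$

For such a density we put $S(t):=\int_t^\infty f$. Then $-\log S(t)\sim ct^b$.

**Definition 2.3** *Two random variables $X,Y$, or their laws, are **$\kappa$-close** if*

$$e^{-\kappa}\,\mathbb P(Y>t)\le \mathbb P(X>t)\le e^{\kappa}\,\mathbb P(Y>t)\qquad\forall t\in\mathbb R.$$

*The class $\mathcal L_m(f,\kappa)$ consists of the log-concave vectors in $\mathbb R^m$ whose components are all $\kappa$-close to the law with density $f$. We denote by $p_m^*=p_m^*(f,\kappa,r)$ the least number in $[0,1]$ such that $M(p)$ is convex for all $p>p_m^*$, all $\xi\in\mathcal L_m(f,\kappa)$, all $n$ and all $g$ with $(-r)$-concave components.*

Closeness is preserved when the same independent variable is added to $X$ and $Y$. The parameters $\kappa$ add along a chain of close variables.

## 3 A Nonconvexity Result

We want to write the marginal law, up to $\kappa$-closeness, as the law of $\eta+Z-E/a$, where $\eta$ is bounded above and $Z$ is nonnegative and typically very small. The first lemma splits off the exponential variable.

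**Lemma 3.1** *Let $f$ have tail index $b>1$, and let $\kappa>0$. There are $a>0$ and a random variable $X$ with a log-concave density $e^{-W}$ such that $X-E/a$ is $\kappa$-close to $f$. Moreover, $W$ is of class $C^3$ on a right half-line and, as $t\to\infty$,*

$$W\sim ct^b,\qquad W'\sim cb\,t^{b-1},\qquad W''\sim cb(b-1)t^{b-2},\qquad W'''=O(t^{b-3}).\tag{4}$$

**Proof.** Choose $t_0$ such that $V$ is $C^4$ with $V'>0$ and $V''>0$ on $(t_0-1,\infty)$. Let $\chi\ge0$ be a $C^3$ function that vanishes on $(-\infty,t_0]$ and equals $V'$ on $[t_0+1,\infty)$. Define the probability density

$$e^{-W}:=c_a(1+\chi/a)f .$$

Since $f\chi$ is integrable, $c_a\to1$ and $e^{-W}\to f$ in $L^1$ as $a\to\infty$.

On $(-\infty,t_0]$, $W$ equals $V$ up to a constant. On $(t_0-1,\infty)$ we have $W''\ge V''-|\chi''|/a$, and $|\chi''|/V''$ is bounded. Hence $W$ is convex for large $a$. For fixed $a$, the function $\log(1+V'/a)$ is $O(\log t)$ and its $j$-th derivative is $O(t^{-j})$ for $j=1,2,3$. This gives (4).

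For $t\ge t_0+1$ we have $\mathbb P(X>t)=c_a(S(t)+f(t)/a)$, and therefore

$$\mathbb P(X-E/a>t)=c_a\int_0^\infty e^{-au}\big(aS(t+u)+f(t+u)\big)\,du=c_aS(t).$$

As $a\to\infty$, the distribution function of $X-E/a$ converges uniformly to that of $f$. Since $S$ is bounded away from zero on $(-\infty,t_0+1]$, the ratio of the two tails tends to one uniformly on $\mathbb R$. ■

The second step splits $X$ into a part bounded above and a part bounded below. For a normal variable this cannot be done exactly, by Cramér's theorem [6]. It can be done with arbitrarily small relative error in all tail probabilities. The idea in the normal case is that $e^{-s^2/2}e^{-z^2/2}=e^{-(z-s)^2/2}e^{-sz}$, so that a suitable convolution becomes a Gamma integral in the variable $sz$. The quantity $\Delta$ below takes the role of $sz$.

**Lemma 3.2** *Let $X$ have a log-concave density $e^{-W}$, where $W$ is $C^3$ on a right half-line and satisfies (4) with $b>1$. Let $\kappa>0$. There is a constant $C>0$ such that, for all large $L$, there are independent variables $\eta\le L$ and $Z\ge0$ with log-concave densities and the following properties, where $h:=W'(L)$:*

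1. *$\eta+Z$ is $\kappa$-close to $X$.*
2. *$\mathbb EZ\le C/h$.*
3. *The density of $\eta$ is at most $C$, and $\mathbb P(\eta>L-1/h)\ge\exp(-CL^b)$.*

**Proof.** Let $k\ge2$ be an integer and $\vartheta\in(0,1)$. Both will be chosen in Step 4, depending only on $\kappa$. For $y>0$ put

$$\psi(y):=y^{k-1/2}\sqrt{y^2+k}.$$

Direct differentiation gives

$$0<(\log\psi)'(y)\le \frac{2k}{y},\qquad(\log\psi)''(y)\le-\frac{k}{2y^2}.\tag{5}$$

For $P,Q>0$ we have $(P^2+k)(Q^2+k)=(PQ-k)^2+k(P+Q)^2$ and $(P+Q)^2\ge4PQ$. Hence

$$\sqrt k\,(PQ)^{k-1/2}\le\frac{\psi(P)\psi(Q)}{P+Q}\le (PQ)^{k-1}\,\frac{PQ+k}{2}.\tag{6}$$

By (4), we can choose $t_1>0$ inside the half-line of smoothness such that, on $[t_1,\infty)$,

$$W'>0,\qquad e^{-\vartheta}\le\frac{W''(t)}{cb(b-1)t^{b-2}}\le e^{\vartheta},\qquad 2k\Big(\frac{W'''}{W''}\Big)^2\le W''.\tag{7}$$

Fix a positive nondecreasing $C^2$ function $\omega$ that is constant on $(-\infty,t_1]$, is at least $W'$ on $[t_1,t_1+1]$, and equals $W'$ on $[t_1+1,\infty)$. By convexity, $\omega\ge W'$ wherever $W'$ exists. Put $t_2:=2(t_1+1)$. For $L>t_2$, define

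$$\tau:=W''(L)^{-1/2},\qquad \varphi(t):=e^{-W(t)}\,\psi\big(\tau|\omega(t)-h|\big).$$

Let $\eta$ have density proportional to $\varphi$ on $(-\infty,L)$, and let $L+Z$ have density proportional to $\varphi$ on $(L,\infty)$.

*Step 1: log-concavity.* Put $D:=|\omega-h|$. By (5),

$$\big(\log\psi(\tau D)\big)''\le-\frac{k\,\omega'^2}{2D^2}+\frac{2k|\omega''|}{D}\qquad(t\ne L).$$

For $t\ge t_1+1$, maximizing over $D$ bounds the right-hand side by $2k(W'''/W'')^2\le W''$. On $[t_1,t_1+1]$ it tends to zero uniformly as $L\to\infty$, while $W''>0$. On $(-\infty,t_1]$ the factor $\psi(\tau D)$ is constant. So for large $L$, $\varphi$ is log-concave on each side of $L$.

*Step 2: properties 2 and 3.* For $t<L$, (5) gives

$$(1-\omega(t)/h)^{2k}\,e^{-W(t)}\le\frac{\varphi(t)}{\psi(\tau h)}\le e^{-W(t)}.$$

By dominated convergence, the density of $\eta$ tends to $e^{-W}$ in $L^1$ as $L\to\infty$. For large $L$ it lies between $\varphi/\psi(\tau h)$ and $2e^{-W}$ on $(-\infty,L)$, so it is uniformly bounded.

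By (4), $\tau h$ has order $L^{b/2}$. For fixed $u\ne0$ we have

$$W(L+u/h)-W(L)\to u,\qquad \tau|W'(L+u/h)-h|\sim\frac{|u|}{\tau h}\to0.$$

Consequently,

$$\varphi(L+u/h)\sim\sqrt k\,(\tau h)^{1/2-k}e^{-W(L)}\;|u|^{k-1/2}e^{-u}.\tag{8}$$

Log-concave functions on $(0,\infty)$ that converge pointwise to $u^{k-1/2}e^{-u}$ eventually have a common exponentially decaying majorant. Thus (8) yields $h\,\mathbb EZ\to k+1/2$.

Fatou's lemma, applied to (8) on $-1<u<0$, shows that $\mathbb P(\eta>L-1/h)$ is at least $e^{-W(L)}$ times a fixed negative power of $L$. This proves properties 2 and 3. It also follows from this step that $\eta+Z\to X$ in law.

*Step 3: a comparison.* For $s,z>0$ with $x:=L+z-s\ge t_2$, put

$$P:=\tau\big(W'(L+z)-h\big),\qquad Q:=\tau\big(h-\omega(L-s)\big),$$

$$\Delta(s,z):=W(L+z)+W(L-s)-W(L)-W(x).$$

By convexity, $\Delta$ is nonnegative and nondecreasing in each argument. We claim that there is a constant $C_1$, depending only on $b$, with the following property. For every $K>0$ and all sufficiently large $L$, uniformly in $s$ and $z$,

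$$PQ\le C_1\Delta,\qquad\text{and}\qquad e^{-5\vartheta}\Delta\le PQ\le e^{5\vartheta}\Delta\quad\text{if }\Delta\le K.\tag{9}$$

If $L-s\ge t_1+1$, then

$$\Delta=\int_0^z\!\!\int_0^sW''(L+u-v)\,dv\,du,\qquad PQ=\int_0^z\!\!\int_0^s\frac{W''(L+u)W''(L-v)}{W''(L)}\,dv\,du .$$

By (7), the second integrand divided by the first is within a factor $e^{\pm4\vartheta}$ of $\rho^{b-2}$, where

$$\rho:=\frac{(L+u)(L-v)}{L(L+u-v)},\qquad \max\Big\{1-\frac sL,\ 1-\frac zx\Big\}\le\rho\le1.\tag{10}$$

This proves the first part of (9) for $s\le L/2$. For $s>L/2$ it follows from the case $s=L/2$. Indeed, $\Delta(s,z)\ge\Delta(L/2,z)$ and $Q\le\tau h$, whereas the value of $Q$ at $s=L/2$ is asymptotic to $(1-2^{1-b})\tau h$.

For the second part, choose $\delta\in(0,1/2)$ with $(1-\delta)^{|b-2|}\ge e^{-\vartheta}$. Suppose that $\min\{s,z\}>\delta\min\{x,L\}$. There are two cases.

- If $x\ge L/2$, then $\Delta\ge\Delta(\delta L/2,\delta L/2)$, which has order $L^b$.
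- If $x<L/2$, then $s>L/2$ and $z>\delta$. So $\Delta\ge\Delta(L/2,\delta)$, which has order $L^{b-1}$.

Both bounds exceed $K$ for large $L$. Therefore $\Delta\le K$ implies $\min\{s,z\}\le\delta\min\{x,L\}$, and hence

$$L-s=\min\{x,L\}-\min\{s,z\}>t_1+1.\tag{11}$$

Now (10) applies and gives $\rho\ge1-\delta$. This completes the proof of (9).

*Step 4: property 1.* For $x\ge t_2$, the density of $\eta+Z$ at $x$ equals $e^{-W(x)}J(x)$ up to a factor independent of $x$, where

$$J(x):=\frac1\tau\int_{\max\{0,L-x\}}^\infty e^{-\Delta}\,\psi(P)\psi(Q)\,ds,\qquad z=x-L+s.$$

Along this half-line, $\Delta$ starts at zero and is convex. Where it is finite, it satisfies almost everywhere

$$\frac{d\Delta}{ds}=W'(L+z)-W'(L-s)\ge\frac{P+Q}{\tau}.$$

By (11), $\Delta$ runs continuously through $[0,K]$, and equality holds on that range. Substituting $y=\Delta$ and using (6) and (9), we obtain

$$e^{-5k\vartheta}\sqrt k\int_0^Ky^{k-1/2}e^{-y}dy\ \le\ J(x)\ \le\ e^{5k\vartheta}\,k!+\int_K^\infty(C_1y)^{k-1}(C_1y+k)e^{-y}dy.$$

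We have $\sqrt k\,\Gamma(k+1/2)/k!\to1$ as $k\to\infty$. So we can choose first $k$, then $\vartheta$, then $K$, such that the ratio of these two bounds is at most $e^{\kappa/2}$.

Let $R(t):=\mathbb P(\eta+Z>t)/\mathbb P(X>t)$. For large $L$ it follows that $e^{-\kappa/2}\le R(t)/R(t_2)\le e^{\kappa/2}$ for all $t\ge t_2$. By Step 2, $R\to1$ uniformly on $(-\infty,t_2]$. Together these give property 1. ■

**Theorem 3.3** *Let $f$ have tail index $b>1$, and let $\kappa>0$. There is $c_2>0$ such that, for all large $m$, some $\xi\in\mathcal L_m(f,\kappa)$ with a joint density has the following property. For every $r>0$ there is $g:\mathbb R^2\to\mathbb R^m$ with $(-r)$-concave components such that $M(p)$ is nonconvex whenever*

$$\frac12\le p\le1-\frac{c_2}{(\log m)^{1-1/b}}.$$

**Proof.** Apply Lemmas 3.1 and 3.2, each with $\kappa/2$, and choose

$$L:=\Big(\frac{\log m}{2C}\Big)^{1/b},\qquad\bar t:=L-\frac1h .$$

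Then $\mathbb P(\eta>\bar t)\ge m^{-1/2}$, and $h$ has order $(\log m)^{1-1/b}$.

First let $m=2\ell$, and divide the indices into two blocks $I_1,I_2$ of size $\ell$. Take mutually independent copies $\eta_1,\dots,\eta_m$ of $\eta$, $Z_1,Z_2$ of $Z$, and $E_1,E_2$ of $E$. Define

$$\xi_i:=\eta_i+Z_j-E_j/a,\qquad g_i(x):=\max\{x_j,L^{-r}\}^{-1/r}\qquad(i\in I_j,\ j=1,2).$$

The vector $\xi$ has a log-concave density, and its components are $\kappa$-close to $f$. The functions $g_i^{-r}$ are convex.

Let $A$ be the distribution function of $Y:=\max_{i\in I_1}\eta_i+Z_1$, and let $G$ be that of $Y-E_1/a$. For $x_1,x_2>L^{-r}$,

$$\log\mathbb P(\xi\le g(x))=U(x_1)+U(x_2),\qquad U(u):=\log G(u^{-1/r}).\tag{12}$$

The density $A'$ is continuous, being the convolution of a bounded density with another density. Since $Z_1\ge0$, we have for $t\le\bar t$

$$A(t)\le(1-m^{-1/2})^{\ell},\qquad A'(t)\le C\ell\,(1-m^{-1/2})^{\ell-1}.$$

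Hence, for large $m$,

$$A(t)+tA'(t)<\tfrac12\qquad(0<t\le\bar t).\tag{13}$$

Also $G(0)\le A(\bar t)+e^{-a\bar t}<1/2$ for large $m$. Since $\eta_i\le L$,

$$1-G(\bar t)=\mathbb P(E_1/a<Y-\bar t)\le a\,\mathbb E(Y-\bar t)_+\le\frac{a(1+C)}{h}.\tag{14}$$

From $G(t)=\int_0^\infty ae^{-au}A(t+u)\,du$ we get $G'=a(G-A)$. It follows that $(\log G)''\ge-aA'/G$. With $t=u^{-1/r}$, this gives

$$U''(u)=\frac{t}{r^2u^2}\Big(t(\log G)''(t)+(r+1)(\log G)'(t)\Big)\ge\frac{a\,t}{r^2u^2G(t)}\big(G(t)-A(t)-tA'(t)\big).$$

Let $1/2\le p\le G(\bar t)^2$. Choose $t\in(0,\bar t\,]$ with $G(t)=\sqrt p$, and put $u:=t^{-r}>L^{-r}$. By (13), $U$ is strictly decreasing and strictly convex near $u$. So there are nearby points $u_1<u<u_2$ with

$$U(u_1)+U(u_2)=2U(u)=\log p.$$

By (12), both $(u_1,u_2)$ and $(u_2,u_1)$ belong to $M(p)$. Their midpoint does not, because $2U((u_1+u_2)/2)<\log p$. In view of (14), this proves the theorem for even $m$.

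For odd $m$, take the example in dimension $m-1$ and append an independent component with the same marginal law. Let $g_m$ be a positive constant with $\mathbb P(\xi_m>g_m)\le1/m$. This changes the probability by a constant factor in $[1-1/m,1]$, which is absorbed by enlarging $c_2$. ■

**Remark 3.4** *The marginal law in Theorem 3.3 depends on $m$. At the cost of a factor $\log\log m$ in the bound, one can instead use the single law of $X-E/a$ for all $m$.*

*To see this, take $\eta=X$ and $Z=0$, choose $\bar t$ with $\mathbb P(X>\bar t)=3\log m/\ell$, and use any $L>\bar t$ in the definition of $g$. For $t\le\bar t$ one has $A(t)\le m^{-3}$ and $A'(t)=O(m^{-2})$. Points with $G(t)\ge1/2$ satisfy $t\ge\bar t-O(1)$, so $A'$ is continuous there. Convexity of $W$ gives $\mathbb P(X>\bar t+u)\le e^{-uW'(\bar t)}\,\mathbb P(X>\bar t)$, whence*

$$\mathbb E(Y-\bar t)_+\le\frac{1+\log(3\log m)}{W'(\bar t)}=O\Big(\frac{\log\log m}{(\log m)^{1-1/b}}\Big).$$

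*The rest of the proof is unchanged.*

## 4 A Convexity Result

We now show that the order in Theorem 3.3 cannot be improved. Call a vector *regular* if it is the sum of a log-concave vector and an independent $\mathcal N(0,\nu^2I)$ vector with $\nu>0$. Such a vector has a positive log-concave density, and its distribution function $F$ is smooth.

In that case $\partial_iF(y)$ is the integral of the density over $\{x\mid x_i=y_i,\ x\le y\}$. So $\partial_iF$ is positive, log-concave, bounded by $f_i(y_i)$, and nondecreasing in $y_j$ for $j\ne i$.

The KLS inequality reads as follows ([3], Th. 1.1; see also [2]). There is a universal $c_0>0$ such that, for every log-concave probability measure $\mu$ with identity covariance, in any dimension, and every Borel set $B$,

$$\liminf_{\delta\downarrow0}\frac{\mu(B_\delta)-\mu(B)}{\delta}\ge c_0\min\{\mu(B),1-\mu(B)\}.$$

Here $B_\delta$ is the Euclidean $\delta$-neighbourhood of $B$. For the equivalence with the formulation by Poincaré constants, see [12].

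After the linear change of variables that normalizes the covariance of $\xi$, the $\delta$-neighbourhood of $\{x\le z\}$ corresponds to a subset of $\{x\le z+\delta\sigma\}$, where $\sigma=(\sigma_1,\dots,\sigma_m)$. Hence regular vectors satisfy

$$\sum_i\sigma_i\,\partial_iF(z)\ge c_0\min\{F(z),1-F(z)\}\qquad\forall z\in\mathbb R^m.\tag{15}$$

Define $H(u):=F(u_1^{-1/r},\dots,u_m^{-1/r})$ on $(0,\infty)^m$. The first lemma shows that a small gradient of $F$ forces concavity of $H$. Ordinary concavity of $F$ at high levels was studied for particular distributions in [16].

**Lemma 4.1** *Let $\xi$ be regular, and let $\max_iF_i(0)<\theta<F(y)$. If*

$$e^{r+1}\sum_i\sigma_i\,\partial_iF(y)<c_0\min\{\theta,1-\theta\},\tag{16}$$

*then $y>0$ and the Hessian of $H$ at $u=(y_1^{-r},\dots,y_m^{-r})$ is negative semidefinite.*

**Proof.** Put $w:=\nabla F(y)$ and

$$\mathcal K:=\{z\le y\mid F(z)\ge\theta,\ \nabla F(z)\le e^{r+1}w\}.$$

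This closed set contains $y$. Its points are positive, because $F_i(z_i)\ge\theta>F_i(0)$, so it is compact. By (15) and (16), $F>\theta$ on $\mathcal K$.

Let $z$ minimize $\sum_iz_i$ over $\mathcal K$. Lowering $z_i$ does not increase $\partial_jF$ for $j\ne i$. So if $\partial_iF(z)<e^{r+1}w_i$, we could lower $z_i$ slightly without leaving $\mathcal K$. Therefore

$$\nabla F(z)=e^{r+1}w .$$

If $z_i=y_i$, monotonicity in the other coordinates would give $\partial_iF(z)\le w_i$, a contradiction. Thus $v:=y-z$ satisfies $0<v_i<y_i$ for all $i$.

Concavity of $\log\partial_iF$ yields

$$r+1=\log\partial_iF(z)-\log\partial_iF(y)\le-\frac1{w_i}\sum_j\partial_{ij}F(y)\,v_j .$$

We now use the usual diagonal dominance argument. For $i\ne j$ we have $\partial_{ij}F\ge0$ and $2d_id_j\le d_i^2v_j/v_i+d_j^2v_i/v_j$. So for every $d\in\mathbb R^m$,

$$\sum_{i,j}\partial_{ij}F(y)\,d_id_j\le\sum_i\frac{d_i^2}{v_i}\sum_j\partial_{ij}F(y)\,v_j\le-(r+1)\sum_i\frac{w_id_i^2}{y_i}.$$

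Given a direction $\zeta\in\mathbb R^m$, put $d_i:=-y_i\zeta_i/(ru_i)$. The chain rule gives

$$\langle\zeta,D^2H(u)\zeta\rangle=\sum_{i,j}\partial_{ij}F(y)\,d_id_j+(r+1)\sum_i\frac{w_id_i^2}{y_i}\le0.\qquad■$$

The next lemma bounds the gradient in terms of the marginals. It serves the same purpose as Nazarov's surface area bound for Gaussian polytopes [14], which Livshyts [13] extended to rotation invariant log-concave laws. Its proof combines two known ideas. The masses of the cells of a power diagram can be prescribed [1], and these masses are log-concave in the parameters, as used for demand functions in [5].

**Lemma 4.2** *Let $\xi$ be regular, let $q\in(0,1)$, and suppose that $1-F_i(t_i)>q$ for all $i$. Then, for every $y\in\mathbb R^m$,*

$$\sum_i\partial_iF(y)\,(t_i-y_i)\le(1-F(y))\log\frac{1-F(y)}{q}.$$

**Proof.** Define

$$\Lambda(z):=\mathbb E\max\{0,\xi_1-z_1,\dots,\xi_m-z_m\},$$

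$$\alpha_i(z):=\mathbb P\big(\xi_i-z_i\ge0,\ \xi_i-z_i\ge\xi_j-z_j\ \forall j\big).$$

Ties have probability zero. So $\Lambda$ is differentiable, $\partial_i\Lambda=-\alpha_i$, and $\sum_i\alpha_i=1-F$. Each $\alpha_i$ is positive. It is also log-concave, since its defining inequalities are jointly linear in $(\xi,z)$.

Put $\varepsilon:=1-F(y)$ and $\pi_i:=q\,\alpha_i(y)/\varepsilon$, so that $\sum_i\pi_i=q$. With $N(z):=\max\{0,-z_1,\dots,-z_m\}$, we have

$$\Lambda(z)+\langle\pi,z\rangle\ge(1-q)N(z)+\sum_i\pi_i\big(z_i+N(z)\big)-\mathbb E\|\xi\|_\infty .$$

The right-hand side tends to infinity with $\|z\|$. So the left-hand side has a minimizer $z$, at which $\alpha_i(z)=\pi_i$ for all $i$. Then $1-F_i(z_i)\le1-F(z)=q$, and hence $z_i\ge t_i$.

For $\lambda\in[0,1]$, log-concavity gives

$$1-F\big(y+\lambda(z-y)\big)\ge\sum_i\alpha_i(y)^{1-\lambda}\pi_i^\lambda=\varepsilon\,(q/\varepsilon)^\lambda,$$

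with equality at $\lambda=0$. Differentiating there yields $\langle\nabla F(y),z-y\rangle\le\varepsilon\log(\varepsilon/q)$. The claim follows because $z_i\ge t_i$ and $\nabla F\ge0$. ■

**Theorem 4.3** *In (1), let $\xi$ be log-concave with nonconstant components, and let the $g_i$ be $(-r)$-concave. Suppose that $\theta\in(0,1)$, $0<q<\varepsilon<\min\{1/2,1-\theta\}$ and numbers $s_i<t_i$ satisfy:*

1. *$F_i(0)<\theta$ and $1-F_i(t_i)>q$ for all $i$.*
2. *$\sum_i(1-F_i(s_i))<\varepsilon$.*
3. *$e^{r+1}\,\varepsilon\,\big(2+\log(\varepsilon/q)\big)\max_i\dfrac{\sigma_i}{t_i-s_i}<c_0\min\{\theta,1-\theta\}$.*

*Then $M(p)$ is convex for all $p>1-\varepsilon$.*

**Proof.** Assume first that $\xi$ is regular, and let $F(y)>1-\varepsilon$. By Lemma 4.2,

$$\sum_i\partial_iF(y)(t_i-y_i)\le\varepsilon\log(\varepsilon/q).$$

If $y_i>s_i$, then concavity of $\log F_i$ and $F_i(s_i)>1/2$ give

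$$\partial_iF(y)(y_i-s_i)\le\frac{f_i(y_i)}{F_i(y_i)}(y_i-s_i)\le-\log F_i(s_i)\le2\big(1-F_i(s_i)\big).$$

The resulting bound is trivial if $y_i\le s_i$. Adding these inequalities and using assumption 2, we get

$$\sum_i\partial_iF(y)(t_i-s_i)\le\varepsilon\big(2+\log(\varepsilon/q)\big).$$

Assumption 3 now implies (16). By Lemma 4.1, the Hessian of $H$ is negative semidefinite wherever $H>1-\varepsilon$.

Let $H(u),H(u')\ge p>1-\varepsilon$. For $\lambda\in(0,1]$, let $\mu(\lambda)$ be the minimum of $H$ on the segment $[\lambda u,\lambda u']$. This function is continuous and tends to one as $\lambda\downarrow0$. Whenever $\mu(\lambda)>1-\varepsilon$, $H$ is concave on the segment. Since $H$ is nonincreasing in each variable, it then follows that $\mu(\lambda)\ge p$. So $\mu$ takes no value in $(1-\varepsilon,p)$, and therefore $\mu(1)\ge p$. This shows that $\{H\ge p\}$ is convex.

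For general $\xi$, add an independent $\mathcal N(0,\nu^2I)$ vector and call the resulting function $H_\nu$. The marginal distribution functions of $\xi$ are continuous. Hence $H_\nu\to H$ pointwise as $\nu\downarrow0$, and the strict inequalities 1–3 persist for small $\nu$. If $H(u),H(u')\ge p>p'>1-\varepsilon$, then $H_\nu\ge p'$ on $[u,u']$ for small $\nu$. Letting $\nu\downarrow0$ and then $p'\uparrow p$ shows again that $\{H\ge p\}$ is convex.

Finally, $M(p)=\{x\mid H(g_1^{-r}(x),\dots,g_m^{-r}(x))\ge p\}$. This set is convex because the $g_i^{-r}$ are convex and $H$ is nonincreasing in each variable. ■

Combining Theorems 3.3 and 4.3 gives the main result.

**Corollary 4.4** *Let $f$ be a log-concave density with tail index $b\ge1$, and let $\kappa,r>0$. There are $c_1,c_2>0$, depending only on $f$, $\kappa$ and $r$, such that*

$$\frac{c_1}{(\log m)^{1-1/b}}\le1-p_m^*(f,\kappa,r)\le\frac{c_2}{(\log m)^{1-1/b}}\qquad\forall m\ge2.$$

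*In particular, $\sup_mp_m^*<1$ if and only if $b=1$.*

**Proof.** The right-hand inequality is trivial for $b=1$. For $b>1$ it follows from Theorem 3.3, after enlarging $c_2$ to cover small $m$.

For the left-hand inequality, put $\gamma:=e^{-\kappa}S(0)/2$ and choose $T>0$ with $e^\kappa S(T)\le\gamma$. Every $\xi\in\mathcal L_m(f,\kappa)$ satisfies

$$F_i(0)\le1-2\gamma,\qquad\mathbb P(0<\xi_i\le T)\ge\gamma.\tag{17}$$

Log-concave densities satisfy $\sigma_i\sup f_i\le1$ ([4], Prop. 2.1). Hence $\sigma_i\le T/\gamma$.

We apply Theorem 4.3 with

$$\theta=1-\gamma,\qquad S(s_i)=m^{-3},\qquad S(t_i)=m^{-4},\qquad q=m^{-5},\qquad\varepsilon=\frac{c_1}{(\log m)^{1-1/b}},$$

where $0<c_1<\gamma$. For large $m$ we have $q<\varepsilon<\gamma$, and assumptions 1 and 2 hold. Since $-\log S(t)\sim ct^b$,

$$t_i-s_i\sim(4^{1/b}-3^{1/b})\,(c^{-1}\log m)^{1/b}.$$

Also $\log(\varepsilon/q)\le5\log m$. So the left-hand side of assumption 3 is at most $c_1e^{r+1}$ times a constant depending only on $f$ and $\kappa$. Choosing $c_1$ small proves the inequality for large $m$.

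Repeating a component of $\xi$ together with the corresponding component of $g$ leaves $M(p)$ unchanged. Thus $p_m^*$ is nondecreasing in $m$, and decreasing $c_1$ covers the remaining values of $m$. ■

**Remark 4.5** *The preprints [2, 3] enter only through (15). Klartag's earlier bound [10] gives (15) with $c_0$ of order $(\log m)^{-1/2}$, and hence the left-hand inequality of (3) with this additional factor. Theorem 3.3 does not use (15).*

## 5 Examples

Table 1 lists the log-concave members of the families in Table 1 of [7]. In each case, Definition 2.2 is read off from the formula for the density.

**Table 1:** Order of $1-p_m^*$ for fixed $r>0$ and $\kappa>0$.

| Reference law | Tail index | Order of $1-p_m^*$ |
|---|---|---|
| exponential | $1$ | $1$ |
| Gamma, shape $\ge1$ | $1$ | $1$ |
| $\chi^2$, at least two degrees of freedom | $1$ | $1$ |
| Weibull, shape $b\ge1$ | $b$ | $(\log m)^{-(1-1/b)}$ |
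| normal | $2$ | $(\log m)^{-1/2}$ |
| $\chi$, Maxwell, Rayleigh | $2$ | $(\log m)^{-1/2}$ |

The next proposition shows that the decay in this table requires dependence. The freedom left in the marginals does not produce it alone.

**Proposition 5.1** *Let $f$, $\kappa$ and $r$ be as in Corollary 4.4. There is $\bar p<1$, independent of $m$, with the following property. If $\xi\in\mathcal L_m(f,\kappa)$ has independent components with continuous densities and the $g_i$ are $(-r)$-concave, then $M(p)$ is convex for all $p>\bar p$.*

**Proof.** By (17), $f_i\ge\gamma/T$ at some point of $[0,T]$. Choose $T'>T$ with $e^\kappa S(T')\le\gamma/(eT)$. Then $f_i\le\gamma/(eT)$ at some point of $[T',T'+1]$. By concavity, the slope of $\log f_i$ beyond $T'+1$ is at most $-1/(T'+1)$.

So $t^{r+1}f_i(t)$ is strictly decreasing for $t>t^*:=(r+1)(T'+1)$. By (2), we may take $\bar p=1-e^{-\kappa}S(t^*)$. ■

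**Example 5.2** *Let $f$ be the standard normal density, $r=1$ and $e^\kappa=1.001$. For independent standard normal components, [7] gives convexity above $\Phi(\sqrt2)\approx0.921$ in every dimension, where $\Phi$ is the standard normal distribution function.*

*Now fix any $p<1$ exceeding both $1/2$ and the level $\bar p$ of Proposition 5.1. For large $m$, Theorem 3.3 provides a nonconvex $M(p)$ from a log-concave vector whose marginal tail probabilities all agree with the normal ones to within $0.1\%$. Making the components of this vector independent, with their laws and $g$ unchanged, makes $M(p)$ convex.*

Our examples need $\kappa>0$. For exactly normal marginals, Corollary 4.4 still guarantees convexity for $p>1-c_1/\sqrt{\log m}$ under every log-concave joint law. We do not know whether that smaller class admits a dimension-free level.

## References

[1] F. Aurenhammer, F. Hoffmann and B. Aronov, "Minkowski-type theorems and least-squares clustering," Algorithmica vol. 20, pp. 61-76, 1998.

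[2] K. Balasubramanian and S. Kasiviswanathan, "A dimension-free bound on the Poincaré constant of isotropic log-concave measures," arXiv:2610.07728, 2026.

[3] P. Bizeul, B. Klartag and J. Lehec, "Presenting a proof of the Kannan-Lovász-Simonovits conjecture," arXiv:2610.05474, 2026.

[4] S.G. Bobkov and G.P. Chistyakov, "On concentration functions of random variables," J. Theoret. Probab. vol. 28, pp. 976-988, 2015.

[5] A. Caplin and B. Nalebuff, "Aggregation and imperfect competition: on the existence of equilibrium," Econometrica vol. 59, pp. 25-59, 1991.

[6] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," Math. Z. vol. 41, pp. 405-414, 1936.

[7] R. Henrion and C. Strugarek, "Convexity of chance constraints with independent random variables," Comput. Optim. Appl. vol. 41, pp. 263-276, 2008. Statement numbers refer to WIAS Preprint No. 1195, 2007.

[8] R. Henrion and C. Strugarek, "Convexity of chance constraints with dependent random variables: the use of copulae," in: Stochastic Optimization Methods in Finance and Energy, Springer, pp. 427-439, 2011.

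[9] R. Kannan, L. Lovász and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," Discrete Comput. Geom. vol. 13, pp. 541-559, 1995.

[10] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," Ars Inveniendi Analytica, 2023.

[11] Y. Laguel, W. van Ackooij, J. Malick and G. Ramalho, "On the convexity of level-sets of probability functions," arXiv:2102.04052, 2021.

[12] M. Ledoux, "Spectral gap, logarithmic Sobolev constant, and geometric bounds," Surveys in Differential Geometry vol. 9, pp. 219-240, 2004.

[13] G.V. Livshyts, "Maximal surface area of polytopes with respect to log-concave rotation invariant measures," arXiv:1409.4452, 2014.

[14] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. vol. 1807, pp. 169-187, 2003.

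[15] A. Prékopa, Stochastic Programming, Kluwer: Dordrecht, 1995.

[16] A. Prékopa, "On the concavity of multivariate probability distribution functions," Oper. Res. Lett. vol. 29, pp. 1-4, 2001.

[17] W. van Ackooij, "Eventual convexity of chance constrained feasible sets," Optimization vol. 64, pp. 1263-1284, 2015.

[18] W. van Ackooij and J. Malick, "Eventual convexity of probability constraints with elliptical distributions," Math. Program. vol. 175, pp. 1-27, 2019.

[19] H. Zhang and A. Lisser, "Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables," arXiv:2609.15403, 2026.
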